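# A short proof of the asymptotic expansion of the exponential penalty trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\min\{c'x: Ax\le b\}$ be a linear program whose optimal set is nonempty and bounded, and let $x(r)$ minimize $c'x+r\sum\exp[(A_ix-b_i)/r]$. Cominetti and San Martín proved that, up to errors which decay exponentially as $r\downarrow0$, the trajectory $x(r)$ is a straight line $x^*+rd^*$ and the associated dual trajectory is a constant $\lambda^*$. We give an elementary proof of their theorem, including the characterizations of $x^*$, $d^*$ and $\lambda^*$. A single inequality, applied twice, shows that $x(r)$ and then $(x(r)-x^*)/r$ satisfy the Cauchy criterion. The resulting error bounds hold for all $r>0$. The same inequality shows, with no further assumption, that both trajectories are infinitely differentiable from the right at $r=0$.

*AMS Subject Classification*: 90C05, 90C25, 90C31

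*Keywords*: Linear programming; Exponential penalty; Entropic regularization; Asymptotic expansion; Sign vectors

## 1. Introduction

The exponential penalty and its dual counterpart, entropic regularization, are classical ways of smoothing a linear program. They have received much attention since Cuturi [5] showed their efficiency in optimal transport. The basic description of the error they introduce is due to Cominetti and San Martín [4].

To recall it, consider the pair of dual programs

$$\text{(LP)}\quad \min_x\{c'x: Ax\le b\},\qquad\qquad \text{(D)}\quad\min_\lambda\{b'\lambda: A'\lambda+c=0,\ \lambda\ge0\},$$

and, for $r>0$, their approximations

$$(\mathrm P_r)\qquad \min_x\ c'x+r\sum_i\exp[(A_ix-b_i)/r],$$

$$(\mathrm D_r)\qquad \min_\lambda\Big\{b'\lambda+r\sum_i\lambda_i(\ln\lambda_i-1): A'\lambda+c=0,\ \lambda\ge0\Big\}.$$

Suppose that $A$ has full column rank and that the optimal set of (LP) is nonempty and bounded. The main result of [4], Theorem 5.8, states that the solutions of $(\mathrm P_r)$ and $(\mathrm D_r)$ satisfy

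$$x(r)=x^*+rd^*+\eta(r),\qquad \lambda(r)=\lambda^*+\nu(r),$$

where $\eta(r)$ and $\nu(r)$ are $O(e^{-\mu/r})$ as $r\downarrow0$, for some $\mu>0$. Here $x^*$ is an optimal solution of (LP) called the *centroid*, $d^*$ is determined by a nested family of convex problems, and $\lambda^*$ minimizes the entropy term among the optimal solutions of (D).

The proof in [4] begins by constructing the centroid, which sorts the constraints into levels. It then uses five inductions over these levels: one for the convergence of $x(r)$, two for the boundedness and convergence of $(x(r)-x^*)/r$, and two for the derivative of this quotient. The dual trajectory is analyzed separately.

We know of no other proof of the full statement. Weed [11] gave a short argument with explicit constants when the feasible set of (D) is bounded. It estimates the objective gap of $\lambda(r)$ and its distance to the optimal face, but not its distance to $\lambda^*$, and it does not give the expansion of $x(r)$. For the assignment problem, Sharify, Gaubert and Grigori [9] derived the exponential convergence of $\lambda(r)$ from a theorem on o-minimal structures. Convergence results and first order expansions for other penalties may be found in [2, 7].

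Our purpose is to prove the whole theorem from one inequality. We rewrite the optimality condition of $(\mathrm P_r)$ as $\Phi((Ax-b)/r)=0$, where each component of $\Phi$ is the logarithm of a ratio of two sums of exponentials, and we check that

$$\kappa\|h\|\le\|\Phi(z+Ah)-\Phi(z)\|\qquad\text{for all } z,h,$$

with a fixed $\kappa>0$. Comparing each sum with its largest exponential gives $x(r)=x^*+O(r)$. Comparing it with its leading terms gives $d^*$ and the exponential error. These steps use no induction, no subsequences, no derivatives of the trajectories and no prior knowledge of the limits. The recursive definitions of [4] enter only at the end, when we verify that they describe the vectors already found.

The argument also gives a little more. The error bounds hold for every $r>0$, with a multiplicative constant independent of $b$. Moreover, the trajectories are $C^\infty$ on $[0,\infty)$. This was proved in [4, Section 6] when (LP) and (D) have unique solutions, and was left open there in general.

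Several of the ideas have precedents. Sign vectors are a standard tool for proving injectivity of exponential maps, as in Birch's theorem and its extensions [8]. Our inequality is a quantitative version of that argument, and its uniformity in $z$ is analogous to the bound on weighted pseudoinverses in [10]. Separating positive from negative terms and replacing sums by maxima is the usual device of tropical geometry. Tropical methods are applied to the central path in [1] and to the equations of Birch's theorem in [3]. Finally, we recognize the centroid by the reasoning behind Kohlberg's criterion for the nucleolus [6]. No result of these papers, or of [4], is assumed below.

Section 2 introduces the trajectories and Section 3 proves the inequality. The two expansions are obtained in Sections 4 and 5. Section 6 identifies their coefficients and ends with the complete theorem. Section 7, which is not needed for that theorem, deals with smoothness.

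## 2. The two trajectories

Throughout, $A$ is an $m\times n$ matrix of rank $n$ with rows $A_i$, $i\in I:=\{1,\dots,m\}$, and the optimal set $S_0$ of (LP) is nonempty and bounded. Since $S_0$ contains no ray,

$$\text{for every } h\ne0,\quad c'h>0\ \text{ or }\ A_ih>0\text{ for some } i\in I. \tag{1}$$

We write $\|\cdot\|$ for the maximum norm and $a^+$ for $\max(a,0)$.

**Proposition 2.1.** *For $r>0$, problems $(\mathrm P_r)$ and $(\mathrm D_r)$ have unique solutions $x(r)$ and $\lambda(r)$, and*

$$\lambda_i(r)=\exp[(A_ix(r)-b_i)/r],\qquad c+A'\lambda(r)=0. \tag{2}$$

**Proof.** The objective $f_r$ of $(\mathrm P_r)$ is strictly convex because $A$ is injective. By (1) it tends to $+\infty$ along every ray from the origin, so the closed convex set $\{f_r\le f_r(0)\}$ is compact. Hence $x(r)$ exists and is unique.

Define $\lambda(r)$ by the first formula in (2). The second formula is then $\nabla f_r(x(r))=0$, so $\lambda(r)$ is feasible for $(\mathrm D_r)$. At this point the strictly convex objective of $(\mathrm D_r)$ has gradient $Ax(r)$, which is orthogonal to $\operatorname{Ker}A'$. Thus $\lambda(r)$ is the unique solution. □

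## 3. A uniform inequality for the optimality conditions

The vectors $Ah$ have only finitely many sign patterns. We may therefore fix a finite set $G\subset\mathbb R^n\setminus\{0\}$, with $G=-G$, such that for each $h\neq0$ some $g\in G$ satisfies $\operatorname{sgn}A_ig=\operatorname{sgn}A_ih$ for all $i\in I$.

For $g\in G$ and $z\in\mathbb R^m$ put

$$p_g(z):=(c'g)^++\sum_{i\in I}(A_ig)^+e^{z_i},\qquad \Phi_g(z):=\ln p_g(z)-\ln p_{-g}(z),$$

and let $\Phi:=(\Phi_g)_{g\in G}$. The logarithms are defined because $p_g>0$ by (1). Since $p_g(z)-p_{-g}(z)=c'g+\sum_ie^{z_i}A_ig$, it follows from (2) that

$$\Phi\big((Ax(r)-b)/r\big)=0. \tag{3}$$

**Lemma 3.1.** *There is $\kappa>0$ such that, for all $z\in\mathbb R^m$ and $h\in\mathbb R^n$,*

$$\kappa\|h\|\le\|\Phi(z+Ah)-\Phi(z)\|.$$

**Proof.** The function

$$\tau(h):=\max_{g\in G}\ \min_{i:\,A_ig\ne0}\ (\operatorname{sgn}A_ig)\,A_ih$$

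is continuous and positively homogeneous. It is positive for $h\ne0$, as one sees by choosing $g$ so that $Ag$ has the sign pattern of $Ah$. Hence $\tau(h)\ge\kappa\|h\|$, where $\kappa>0$ is the minimum of $\tau$ on the unit sphere.

Given $h$, let $g$ attain the maximum. Passing from $z$ to $z+Ah$ multiplies each exponential present in $p_g$ by at least $e^{\tau(h)}$, and each one present in $p_{-g}$ by at most $e^{-\tau(h)}$. So $p_g$ does not decrease and $p_{-g}$ does not increase. At least one of these two sums has no constant term, and its logarithm changes by at least $\tau(h)$. Therefore $\Phi_g(z+Ah)-\Phi_g(z)\ge\tau(h)$. □

To treat the constant term like the others, we give it the index $0$ and set $z_0:=0$, $A_0:=0$. Dropping the terms with zero coefficient, we have

$$p_g(z)=\sum_{i\in N_g}a_{gi}e^{z_i},\qquad \emptyset\ne N_g\subset\{0\}\cup I,\quad a_{gi}>0.$$

The difference $\ln p_g(z)-\max_{i\in N_g}z_i$ lies between $\ln\min_ia_{gi}$ and $\ln\sum_ia_{gi}$. Thus $\Phi$ is within a constant $C$ of the continuous, positively homogeneous map $M$ with components

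$$M_g(z):=\max_{i\in N_g}z_i-\max_{i\in N_{-g}}z_i.$$

By homogeneity,

$$\|r\Phi(z/r)-M(z)\|\le Cr\qquad\text{for all } z\in\mathbb R^m,\ r>0. \tag{4}$$

The constants $\kappa$ and $C$, like $R$ and $C_1$ below, depend only on $A$ and $c$.

## 4. Expansion of the primal trajectory

The first application of Lemma 3.1 gives the limit of the trajectory.

**Proposition 4.1.** *The limit $x^*:=\lim_{r\downarrow0}x(r)$ exists and satisfies $M(Ax^*-b)=0$. With $R:=C/\kappa$, we have $\|x(r)-x^*\|\le Rr$ for all $r>0$.*

**Proof.** Let $r,\rho>0$ and $z:=Ax(\rho)-b$. By (3) and (4), $\|M(z)\|\le C\rho$. Apply Lemma 3.1 at the point $z/r$ with $h=(x(r)-x(\rho))/r$. Using (3) and (4) again, we get

$$\kappa\|x(r)-x(\rho)\|\le\|r\Phi(z/r)\|\le Cr+C\rho.$$

The Cauchy criterion gives $x^*$, and the other assertions follow by letting $\rho\downarrow0$. □

Now define

$$s:=b-Ax^*,\qquad s_0:=0,\qquad d(r):=(x(r)-x^*)/r.$$

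Then $\|d(r)\|\le R$, and (3) reads $\Phi(Ad(r)-s/r)=0$. Fix $\mu>0$ such that any two distinct values among $s_0,s_1,\dots,s_m$ differ by at least $\mu$. The second application of the lemma gives the next term together with the error bound.

**Proposition 4.2.** *The limit $d^*:=\lim_{r\downarrow0}d(r)$ exists, and there is a constant $C_1$ such that $\kappa\|d(r)-d^*\|\le C_1e^{-\mu/r}$ for all $r>0$.*

**Proof.** Let $\sigma_g:=\min_{i\in N_g}s_i$. The equality $M(-s)=0$ says that $\sigma_g=\sigma_{-g}$. Multiplying $p_g$ and $p_{-g}$ by the common factor $e^{\sigma_g/r}$, we obtain

$$\Phi_g(Ad-s/r)=\ln q_g(d,r)-\ln q_{-g}(d,r),\qquad q_g(d,r):=\sum_{i\in N_g}a_{gi}e^{A_id}\,e^{-(s_i-\sigma_g)/r}. \tag{5}$$

For $\|d\|\le R$ the numbers $a_{gi}e^{A_id}$ lie between two positive constants. The factor $e^{-(s_i-\sigma_g)/r}$ equals $1$ when $s_i=\sigma_g$, which happens for at least one $i\in N_g$. For the other indices it increases with $r$ and is at most $e^{-\mu/r}$. Hence, for some constant $C_1$,

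$$1\le\frac{q_g(d,r)}{q_g(d,\rho)}\le1+C_1e^{-\mu/r}\qquad(g\in G,\ \|d\|\le R,\ 0<\rho\le r).$$

Taking logarithms gives $\|\Phi(Ad-s/r)-\Phi(Ad-s/\rho)\|\le C_1e^{-\mu/r}$. For $d=d(\rho)$ the second term vanishes, so Lemma 3.1 yields

$$\kappa\|d(r)-d(\rho)\|\le\|\Phi(Ad(\rho)-s/r)\|\le C_1e^{-\mu/r}.$$

We conclude as before, by the Cauchy criterion and by letting $\rho\downarrow0$. □

## 5. Expansion of the dual trajectory

From now on the index $i$ ranges over $I$. By (2),

$$\lambda_i(r)=e^{A_id(r)}e^{-s_i/r}, \tag{6}$$

and the first factor tends to $w_i:=e^{A_id^*}>0$. Define $\lambda_i^*:=w_i$ if $s_i=0$, and $\lambda_i^*:=0$ otherwise.

**Proposition 5.1.** *The point $x^*$ solves* (LP), *and $\|\lambda(r)-\lambda^*\|\le C_2e^{-\mu/r}$ for all $r>0$, where $C_2$ depends only on $A$ and $c$.*

**Proof.** If $x$ is feasible for (LP), then $A(x-x^*)\le s$, so (2) gives

$$c'(x^*-x)=\lambda(r)'A(x-x^*)\le\sum_is_i\lambda_i(r).$$

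Let $r\downarrow0$. By (6) the terms with $s_i\ge0$ tend to $0$, while a term with $s_i<0$ would tend to $-\infty$. Hence $s\ge0$ and $c'x^*\le c'x$, that is, $x^*\in S_0$.

Each $s_i$ is now either $0$ or at least $\mu$. The estimate follows from (6) and Proposition 4.2, because $d\mapsto e^{A_id}$ is bounded and Lipschitz on the ball $\|d\|\le R$. □

## 6. Identification of the coefficients

Both expansions are now proved. It remains to check that $x^*$, $d^*$ and $\lambda^*$ are the vectors described in [4]. For this we need two limiting forms of (2). Letting $r\downarrow0$ gives

$$c+\sum_{i:\,s_i=0}w_iA_i'=0. \tag{7}$$

Next, let $t>0$ and suppose that $A_ih=0$ whenever $s_i<t$. Then $c'h=0$ by (7), so (2) gives $\sum_{i:\,s_i\ge t}\lambda_i(r)A_ih=0$. We multiply by $e^{t/r}$, as in the proof of [4, Proposition 5.6], and let $r\downarrow0$. This shows that, for $t>0$,

$$A_ih=0\ \text{ whenever } s_i<t\quad\Longrightarrow\quad\sum_{i:\,s_i=t}w_iA_ih=0. \tag{8}$$

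The centroid is defined in [4] as follows. Put $t_0:=0$, and let $I_0=J_0$ be the set of constraints active at every point of $S_0$. As long as $I_{j-1}\ne I$, let

$$t_j:=\max_{x\in S_{j-1}}\ \min_{i\notin I_{j-1}}(b_i-A_ix),$$

and let $S_j$ be the nonempty compact set of maximizers. Let $J_j$ consist of the $i\notin I_{j-1}$ such that $b_i-A_ix=t_j$ throughout $S_j$, and put $I_j:=I_{j-1}\cup J_j$. By construction, $A_ix$ is constant on $S_j$ for each $i\in I_j$. The centroid is the point that remains when the process stops.

**Proposition 6.1.** *At each stage $x^*\in S_j$, $J_j=\{i:s_i=t_j\}$ and $I_j=\{i:s_i\le t_j\}$. The process stops at some stage $k$, and $S_k=\{x^*\}$.*

**Proof.** We know that $x^*\in S_0$. For $x\in S_0$, the vector $h:=x-x^*$ satisfies $c'h=0$, and $A_ih\le0$ when $s_i=0$. Since the $w_i$ are positive, (7) forces these $A_ih$ to vanish. Thus $I_0=\{i:s_i=0\}$.

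Assume the assertions at stage $j-1$, with $I_{j-1}\neq I$, and let $t:=\min\{s_i:i\notin I_{j-1}\}$. Then $0<t\le t_j$ and $I_{j-1}=\{i:s_i<t\}$. For $x\in S_j$, the vector $h:=x-x^*$ satisfies

$$A_ih=0\quad\text{if } s_i<t,\qquad\qquad A_ih\le t-t_j\le0\quad\text{if } s_i=t.$$

By (8) the last inequalities are equalities. Hence $t_j=t$, $x^*\in S_j$ and $J_j=\{i:s_i=t\}\ne\emptyset$, which completes the induction.

The sets $I_j$ increase strictly, so $I_k=I$ for some $k$. Then $Ax$ is constant on $S_k$, and $S_k=\{x^*\}$ because $A$ is injective. □

The direction is characterized in [4] by the following problems, where $L_j$ denotes the solution set of $(\mathrm Q_j)$:

$$(\mathrm Q_0)\quad\min_{d\in\mathbb R^n}\ c'd+\sum_{i\in J_0}e^{A_id},\qquad\qquad(\mathrm Q_j)\quad\min_{d\in L_{j-1}}\ \sum_{i\in J_j}e^{A_id}\quad(1\le j\le k).$$

**Proposition 6.2.** *For $0\le j\le k$ we have $L_j=d^*+\{h:A_ih=0\text{ for all } i\in I_j\}$. In particular $L_k=\{d^*\}$.*

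**Proof.** Let $j=0$, or let $j\ge1$ and assume the formula for $L_{j-1}$. By (7) in the first case and (8) in the second, the objective of $(\mathrm Q_j)$ at a feasible point $d^*+h$ exceeds its value at $d^*$ by

$$\sum_{i\in J_j}w_i\,(e^{A_ih}-1-A_ih).$$

This sum is nonnegative, and it vanishes exactly when $A_ih=0$ for all $i\in J_j$. □

**Proposition 6.3.** *The vector $\lambda^*$ is the unique minimizer of $\theta(\lambda):=\sum_{i\in I_0}\lambda_i(\ln\lambda_i-1)$ on the optimal set of* (D).

**Proof.** Every $\lambda$ feasible for (D) satisfies $b'\lambda=s'\lambda-c'x^*$. By (7), $\lambda^*$ is feasible, and $s'\lambda^*=0$. So the optimal solutions of (D) are the feasible vectors that vanish outside $I_0$. For any such $\lambda$,

$$\nabla\theta(\lambda^*)'(\lambda-\lambda^*)=(Ad^*)'(\lambda-\lambda^*)=0.$$

Since $\theta$ is strictly convex on this set, the result follows. □

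Together, Propositions 4.2, 5.1 and 6.1–6.3 give [4, Theorem 5.8] in the following quantitative form.

**Theorem 6.4.** *Assume that $A$ has rank $n$ and that the optimal set of* (LP) *is nonempty and bounded. Let $x^*$ be its centroid, $d^*$ the unique solution of $(\mathrm Q_k)$, and $\lambda^*$ the minimizer of $\theta$ on the optimal set of* (D). *Let $\mu:=\min_{1\le j\le k}(t_j-t_{j-1})>0$, or any positive number if $k=0$. Then, for all $r>0$,*

$$x(r)=x^*+rd^*+\eta(r),\qquad\|\eta(r)\|\le Kre^{-\mu/r},$$

$$\lambda(r)=\lambda^*+\nu(r),\qquad\|\nu(r)\|\le Ke^{-\mu/r},$$

*where $K$ depends only on $A$ and $c$.*

**Remark.** The exponent cannot be increased in general. For the program $\min\{x:-x\le0,\ -x\le\mu\}$ one finds $x(r)=r\ln(1+e^{-\mu/r})$ and $\lambda_2(r)=1/(1+e^{\mu/r})$.

**Remark.** When $k\ge1$, the proof in [4] yields any exponent below $t_1/2$ for the dual error, and this may exceed $\mu$. In fact $\nu(r)=O(e^{-t_1/r})$. To see this, let $h$ be the orthogonal projection of $d(r)-d^*$ onto the span of $\{A_i':i\in I_0\}$. From $A'\nu(r)=0$ we get

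$$\sum_{i\in I_0}w_i(e^{A_ih}-1)A_ih=-\sum_{i\notin I_0}\lambda_i(r)A_ih.$$

Since $h$ is bounded and lies in that span, the left side is at least a positive constant times $\|h\|^2$. By (6) the right side is $O(e^{-t_1/r}\|h\|)$. Hence $h=O(e^{-t_1/r})$, and (6) gives the claim.

## 7. Smoothness at zero

Lemma 3.1 also controls derivatives. The next result contains the first derivative estimates of [4, Propositions 5.1, 5.6 and 5.7] and answers the question raised at the end of [4, Section 6].

**Proposition 7.1.** *Under the assumptions of Theorem 6.4, let $0<\gamma<\mu$. For every $\ell\ge1$, the derivatives $d^{(\ell)}(r)$ and $\lambda^{(\ell)}(r)$ are $O(e^{-\gamma/r})$ as $r\downarrow0$. With $x(0):=x^*$ and $\lambda(0):=\lambda^*$, both trajectories are $C^\infty$ on $[0,\infty)$, and*

$$\dot x(0)=d^*,\qquad x^{(\ell)}(0)=0\quad(\ell\ge2),\qquad\lambda^{(\ell)}(0)=0\quad(\ell\ge1).$$

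**Proof.** The Hessian of $f_r$ is positive definite, so $x(r)$ and $d(r)$ are $C^\infty$ for $r>0$ by the implicit function theorem. Put $H(d,r):=\Phi(Ad-s/r)$. Applying Lemma 3.1 to $\varepsilon h$ and letting $\varepsilon\downarrow0$ gives

$$\kappa\|h\|\le\|\partial_dH(d,r)\,h\|. \tag{9}$$

For $\|d\|\le R$ and $0<r\le1$, the sums $q_g$ in (5) are bounded away from zero. Each of their partial derivatives is bounded there, and is $O(e^{-\gamma/r})$ if it involves a differentiation in $r$. By (5), the partial derivatives of $H$ have the same two properties.

Differentiate the identity $H(d(r),r)=0$ exactly $\ell$ times. This expresses $-\partial_dH\,d^{(\ell)}$ as $\partial_r^\ell H$ plus finitely many terms, each of which is a partial derivative of $H$ applied to one or more of $d^{(1)},\dots,d^{(\ell-1)}$. By (9) and induction on $\ell$, we get $d^{(\ell)}(r)=O(e^{-\gamma/r})$. Formula (6) then gives the same bound for $\lambda^{(\ell)}(r)$.

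Since $x^{(\ell)}=rd^{(\ell)}+\ell d^{(\ell-1)}$, all derivatives of both trajectories tend to the stated values as $r\downarrow0$. By the mean value theorem, these limits are the successive right derivatives at $0$. □

**Remark.** The expansions at infinity in [4, Theorem 7.3] need only the implicit function theorem. With $u=1/r$, the vector $y=x(r)/r$ is the unique solution of $c+\sum_ie^{A_iy-ub_i}A_i'=0$. For $u=0$ this equation has a unique solution $d^\infty$, by the proof of Proposition 2.1. Its Jacobian in $y$ there is the invertible matrix $A'WA$, where $W:=\operatorname{diag}(e^{A_id^\infty})$. Hence $y=d^\infty+ux^\infty+O(u^2)$ with $x^\infty:=(A'WA)^{-1}A'Wb$. As $r\to\infty$, this gives

$$x(r)=rd^\infty+x^\infty+O(1/r),\qquad\lambda_i(r)=e^{A_id^\infty}\big[1+(A_ix^\infty-b_i)/r+O(1/r^2)\big].$$
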